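\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,tikz-cd}

\def\bs{\boldsymbol}
\def\Var{\mathrm{Var}}
\def\cE{\mathcal{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Avoiding revisits in graph sampling by lagged random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} We ask which returns to a recently visited node a lagged random walk can be made to avoid, without harming the estimation of any graph parameter. Consider inverse-probability weighted estimators based on sequences of distinct nodes. Damping the returns that retrace the outward route, of which backtracking is the shortest, never worsens their asymptotic variance or large deviation rate, whatever the graph, the rate of random jumps or the order of the motif. In particular, a single choice of the backtracking parameter is optimal for all these estimators at once. In contrast, a slight damping of any other kind of return, such as closing a triangle, increases the variance for some target.
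\end{abstract}

\noindent \emph{Key words:} backtracking, motif, incidence weight, Peskun ordering, large deviation

\section{Introduction}

Consider sampling from a simple undirected graph $G=(U,A)$ of $N$ nodes and $R$ edges, where the neighbourhood $\nu_h$ and the degree $d_h$ of a node $h$ become known once it is visited. The \emph{lagged random walk (LRW)} of Zhang (2021) has two parameters, $r\geq 0$ and $0\leq w\leq 1$. At node $h$, it jumps to a uniformly chosen node with probability $r/(d_h+r)$, and follows an edge otherwise. If $d_h>1$ and the previous state is in $\nu_h$, the edge leading back is taken with probability $w/(d_h+r)$ and the other edges are equally likely. In the remaining cases all the edges at $h$ are equally likely. Setting $w=1$ gives the Markovian walk of Avrachenkov et al. (2010).

Backtracking is only the quickest way of coming back to a node. Write $\bar M$ for a sequence of nodes $M$ read backwards, and $|M|$ for its length. By a \emph{revisit} of lag $q$ we mean a sequence $(i,m,i)$, where $i$ is a node and the \emph{centre} $m$ is a sequence of $q$ nodes. We call it a \emph{retracing} if $m=\bar m$; see Figure \ref{fig:revisit}. No revisit reveals a new node, so it is tempting to make all of them rarer. \emph{Which revisits can be damped without harming any estimator?}

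\begin{figure}[ht]
\centering
\begin{tikzcd}[cramped, column sep=small]
i \arrow[r, bend left] & h \arrow[l, bend left] & &
i \arrow[r, bend left] & h \arrow[l, bend left] \arrow[r, bend left] & l \arrow[l, bend left] & &
i \arrow[r] & h \arrow[r] & l \arrow[ll, bend left]
\end{tikzcd}
\caption{Retracings of lag 1 and 3, and a revisit of lag 2 that is not a retracing} \label{fig:revisit}
\end{figure}

The targets are totals $\theta=\sum_{\kappa\in\Omega}y_\kappa$ over the occurrences $\kappa$ of a motif, such as triangle or 4-cycle, and functions of such totals. An occurrence is observed from a sequence of successive states, and is weighted by the inverse of the stationary probability of that sequence. Zhang (2021) found a small $w$ to work well in simulations for nodes, edges and triangles, and left open whether the best $w$ varies with the motif.

For averages of a function of the current node, Neal (2004) extended the theorem of Peskun (1973) to show that avoiding backtracking cannot increase the asymptotic variance. Lee et al. (2012) applied this to graph sampling. The closest result to ours is by Andrieu and Livingstone (2021), who compare two Markov chains that share a stationary distribution and are reversible up to an involution, for a fixed function invariant under the involution. For LRW this covers sequences of one or two states. It does not cover three or more, as needed for a 4-cycle, because both the distribution of the sequence and the function being averaged then change with $w$. Chen et al. (2016) use non-backtracking walks for such motifs, and support the choice by simulation. For reversible Markov processes, Peskun's order is also known to order large deviation rates (Rey-Bellet and Spiliopoulos, 2016) and Laplace transforms of hitting times (Huang and Mao, 2018). Hermon (2019) and Avena et al. (2026) study the stationarity and recurrence of walks that avoid recent edges or reweight triangles. Walks that remember their whole history (Doshi et al., 2023; Ding and Anantharam, 2026) are outside our scope.

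In Section \ref{sampling} we define walks of any lag that damp chosen revisits and have a known stationary distribution. In Section \ref{efficiency} we obtain an exact formula for the effect of damping on the variance, for motifs of any order. We show that retracings can always be damped safely (Theorems \ref{thm:var} and \ref{thm:exp}), and that no other revisit has this property (Theorem \ref{thm:other}). Section \ref{illustration} contains exact illustrations and Section \ref{remark} some open problems.

\section{LRW sampling with damped revisits} \label{sampling}

Fix a lag $q\geq 1$. Call $\bs{x}_t=(X_t,\ldots,X_{t+q})$ a \emph{tuple} and $\xi_t=(X_t,\ldots,X_{t+q+1})$ a \emph{block}. A \emph{reference walk} is given by a probability distribution $c$ on $U^{q+2}$, such that $c(\xi)=c(\bar\xi)$ and
\[
\sum_j c(\bs{x},j)=\sum_i c(i,\bs{x})=:\pi(\bs{x}) \qquad\text{for all } \bs{x}\in U^{q+1}.
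\]
A \emph{damping} is a set of numbers $\delta_m(i,j)\geq 0$, for $m\in U^q$ and $i,j\in U$, such that
\[
\delta_m(i,j)=\delta_m(j,i)=\delta_{\bar m}(i,j), \qquad \delta_m(i,i)=0, \qquad \sum_j\delta_m(i,j)\leq c(i,m,i).
\]
Let $L_m(i,i)=\sum_j\delta_m(i,j)$, and $L_m(i,j)=-\delta_m(i,j)$ if $i\neq j$. For $0\leq w\leq 1$, put
\begin{equation} \label{walk}
c_w(i,m,j)=c(i,m,j)-(1-w)L_m(i,j),
\end{equation}
and let the walk move from the tuple $(i,m)$ to the node $j$ with probability $c_w(i,m,j)/\pi(i,m)$. Only tuples with $\pi>0$ are considered. Lowering $w$ moves probability from revisits to other blocks with the same centre, in the manner of Liu (1996) and Neal (2004). The revisit $(i,m,i)$ is \emph{damped} if $L_m(i,i)>0$.

\subsection{Stationary distribution}

\begin{lemma} \label{lem:stat}
The distribution $\pi$ is stationary for the Markov chain $\{\bs{x}_t\}$, for every $w$. At equilibrium, the probability $\pi_w(M)$ of a sequence $M$ of successive states satisfies $\pi_w(M)=\pi_w(\bar M)$, and it does not depend on $w$ if $|M|\leq q+1$.
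\end{lemma}

\begin{proof}
The matrix $L_m=L_{\bar m}$ is symmetric with zero row sums. Hence $c_w\geq 0$ is invariant under reversal, and its first and last $q+1$ coordinates both have the distribution $\pi$. This gives stationarity, $\pi(\bs{x})=\pi(\bar{\bs{x}})$ and the claims for $|M|\leq q+1$. A longer sequence $M$, of length $n$ with blocks $\xi_t$ and tuples $\bs{x}_t$, has
\begin{equation} \label{S3P}
\pi_w(M)=\prod_{t=1}^{n-q-1}c_w(\xi_t)\Big/\prod_{t=2}^{n-q-1}\pi(\bs{x}_t),
\end{equation}
with $0/0=0$, and this is unchanged by reversal.
\end{proof}

Let $a_{ih}=\mathbb{I}(i\in\nu_h)$, $\epsilon=r/N$ and $K=2R+rN$. The LRW is \eqref{walk} with $q=1$ and
\begin{equation} \label{LRW}
c(i,h,j)=\frac{(a_{ih}+\epsilon)(a_{hj}+\epsilon)}{K(d_h+r)}, \qquad
\delta_h(i,j)=\frac{1+\epsilon}{K(d_h+r)(d_h-1)} \quad\text{for distinct } i,j\in\nu_h,
\end{equation}
and $\delta_h(i,j)=0$ otherwise. Here $\pi(i,h)=(a_{ih}+\epsilon)/K$, and only retracings are damped.

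The construction can be iterated. Any walk \eqref{walk} is a reference walk for a larger lag, with $c$ given by \eqref{S3P}. By Lemma \ref{lem:stat}, all the walks obtained in this way from the LRW visit node $h$ with stationary probability $\pi_h=(d_h+r)/K$. For instance, if the two ends of $m$ have $n_m\geq 2$ common neighbours, one may take
\begin{equation} \label{default}
\delta_m(i,j)=\min\{c(i,m,i),\,c(j,m,j)\}/(n_m-1)
\end{equation}
for distinct common neighbours $i,j$. When the reference walk has lag less than $q$ and transition probabilities $p$, we have $c(i,m,j)\propto p(i\mid\bar m)\,p(j\mid m)$ given $m$. The new walk can therefore be run knowing only the neighbourhoods of the visited nodes.

Whenever asymptotic variances or large deviation rates are considered, we let $w$ range over a closed interval $W$ on which the chain $\{\bs{x}_t\}$ is irreducible. For the LRW with $r>0$ one can take $W=[0,1]$ in every graph. Since $c_w\geq wc$, any $W\subset(0,1]$ will do if the reference walk is irreducible. The walks are always at equilibrium.

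\subsection{Estimators}

A \emph{score} is a real function $g$ of sequences, with finite support and not depending on $w$, such that
\begin{itemize}
\item[(i)] $g(M)=g(\bar M)$;
\item[(ii)] $g(M)=0$ if $\pi_1(M)=0$, or if some block of $M$ is a damped revisit.
\end{itemize}
By \eqref{S3P}, $\pi_w\geq\pi_1>0$ on the support of $g$. Let $f_w=g/\pi_w$ there and $f_w=0$ elsewhere. Put
\begin{equation} \label{Sn}
S_n=S(X_1,\ldots,X_n)=\sum_{1\leq s\leq t\leq n}f_w(X_s,\ldots,X_t) \qquad\text{and}\qquad \theta=\sum_M g(M).
\end{equation}
Then $E(S_n)=\sum_M\max(n-|M|+1,0)\,g(M)$ does not depend on $w$, and $S_n/n$ is consistent for $\theta$. Up to a bounded term, $S_n$ is an additive functional of a finite irreducible chain, namely that of sufficiently long sequences of successive states. Hence $\sqrt n\,(S_n/n-\theta)$ is asymptotically normal, with variance
\[
\sigma^2(w)=\lim_{n\to\infty}\Var(S_n)/n .
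\]

The incidence weighting estimator of Zhang (2021) arises as follows. Let $F_\kappa$ be a set of possible sequences of length $k$ from which $\kappa$ is observed, with weights $\omega_{M\kappa}$ that sum to one over $M\in F_\kappa$. Let
\[
g(M)=\sum_{\kappa:\,M\in F_\kappa}\omega_{M\kappa}\,y_\kappa .
\]
Then $S_n/(n-k+1)$ is the average of that unbiased estimator over all time steps, including those at which no motif is seen. Condition (ii) holds whenever the sequences consist of distinct nodes, whether these are linked by edges or by jumps. Condition (i) holds for equal weights if $F_\kappa$ is closed under reversal, which is natural since $M$ and $\bar M$ reveal the same part of $G$.

Nothing is lost by imposing (i). Replacing any $g(M)$ by $\{g(M)+g(\bar M)\}/2$ replaces $S_n$ by the average of its values on the walk and on the reversed walk. These two values have the same distribution, so the variance cannot increase.

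\section{Efficiency} \label{efficiency}

We first differentiate with respect to $w$ at a fixed sample size. The result is then applied to the variance, to the tail probabilities and the traverse, and to revisits other than retracings.

\subsection{Basis of comparison}

For $1\leq t\leq n-q-1$, let $Z_t$ be the sum of those terms of \eqref{Sn} whose time interval contains $[t,t+q+1]$. These are the terms that would be lost if $\xi_t$ were a damped revisit. Let
\[
\eta_t=\delta_m(i,j)/c_w(i,m,j) \qquad\text{if } \xi_t=(i,m,j).
\]
For functions $u,v$ of tuples, let
\begin{align}
\cE(u,v)&=\sum_m\sum_{i,j}\delta_m(i,j)\,\{u(\bar m,i)-u(\bar m,j)\}\,\{v(m,i)-v(m,j)\} \label{form}\\
&=2\sum_m\sum_{i,j}L_m(i,j)\,u(\bar m,i)\,v(m,j), \notag
\end{align}
and let $\cE^*$ be the same form with $\delta_m$ replaced by $e^{-S(m)}\delta_m$. Neither form changes when a constant is added to $u$ or $v$. \emph{If only retracings are damped, then $\cE(u,u)$ and $\cE^*(u,u)$ are sums of squares with nonnegative coefficients.} Finally, for $n\geq q+1$, let
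\[
u_n(\bs{x})=E(S_n\mid\bs{x}_1=\bs{x}) \qquad\text{and}\qquad v_n(\bs{x})=E(e^{S_n}\mid\bs{x}_1=\bs{x}).
\]

\begin{lemma} \label{lem:diff}
For any damping, any score and $0<w<1$, we have
\begin{align}
\frac{d}{dw}\Var(S_n)&=\sum_{t=1}^{n-q-1}\big\{E(\eta_tZ_t^2)+\cE(u_{t+q},u_{n-t})\big\}, \label{dvar}\\
\frac{d}{dw}E(e^{S_n})&\geq\frac12\sum_{t=1}^{n-q-1}\cE^*(v_{t+q},v_{n-t}). \label{dexp}
\end{align}
\end{lemma}

\begin{proof}
The support of $c_w$ is the same for all $0<w<1$, and $L_m(i,j)=0$ outside it. Let $\ell_t=L_m(i,j)/c_w(i,m,j)$ if $\xi_t=(i,m,j)$, which is the derivative of $\log c_w(\xi_t)$. By \eqref{S3P}, the derivative of $\log\pi_w(M)$ is the sum of these quantities over the blocks of $M$. For a fixed path, the log-probability thus has derivative $\sum_t\ell_t$, whereas $S_n$ has derivative $-\sum_t\ell_tZ_t$.

Let $\chi$ be a smooth convex function, and put $Y_t=S_n-Z_t$. Then
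\[
\frac{d}{dw}E\chi(S_n)=\sum_tE\big[\ell_t\{\chi(S_n)-Z_t\chi'(S_n)\}\big]=\sum_tE\big[\ell_t\{\chi(Y_t)-B_t\}\big],
\]
where $B_t=\chi(S_n-Z_t)-\chi(S_n)+Z_t\chi'(S_n)\geq 0$. If $B_t\neq 0$ then $Z_t\neq 0$, so that $\xi_t$ is not a damped revisit by (ii), and $\ell_t=-\eta_t$. Hence
\begin{equation} \label{convex}
\frac{d}{dw}E\chi(S_n)=\sum_tE(\eta_tB_t)+\sum_t\sum_m\sum_{i,j}L_m(i,j)\,E\{\chi(Y_t)\mid\xi_t=(i,m,j)\}.
\end{equation}

An interval that does not contain $[t,t+q+1]$ lies in $[1,t+q]$ or in $[t+1,n]$. Given $\xi_t=(i,m,j)$, we therefore have
\[
Y_t=S(X_1,\ldots,X_{t+q})+S(X_{t+1},\ldots,X_n)-S(m).
\]
The two random terms are conditionally independent by the Markov property. The second is distributed as $S_{n-t}$ given $\bs{x}_1=(m,j)$. By Lemma \ref{lem:stat} and (i), the first is distributed as $S_{t+q}$ given $\bs{x}_1=(\bar m,i)$.

For $\chi(s)=e^s$, the conditional expectation in \eqref{convex} is $e^{-S(m)}v_{t+q}(\bar m,i)\,v_{n-t}(m,j)$, which gives \eqref{dexp}. For $\chi(s)=s^2$, it is $2u_{t+q}(\bar m,i)\,u_{n-t}(m,j)$ plus terms that are free of $i$ or free of $j$. The latter vanish when summed against $L_m$. Since $B_t=Z_t^2$ and $E(S_n)$ is free of $w$, we obtain \eqref{dvar}.
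\end{proof}

\subsection{Variance}

Let $P$ be the transition matrix of $\{\bs{x}_t\}$, and let $\Pi$ be the matrix with all rows equal to $\pi$. Put
\[
\phi(\bs{x})=\sum_{t\geq 1}E\{f_w(X_1,\ldots,X_t)\mid\bs{x}_1=\bs{x}\} \qquad\text{and}\qquad u=(I-P+\Pi)^{-1}(\phi-\theta).
\]
Then $u-Pu=\phi-\theta$, and $u$ is continuous in $w\in W$. Let $(\eta,Z)$ be defined like $(\eta_t,Z_t)$, for one block of the walk extended indefinitely in both directions.

\begin{theorem} \label{thm:var}
For any damping and any score, $\sigma^2$ is continuous on $W$, and in the interior of $W$
\begin{equation} \label{main}
\frac{d\sigma^2}{dw}=E(\eta Z^2)+\cE(u,u).
\end{equation}
If only retracings are damped, $\sigma^2(w)$ is nondecreasing in $w$. In particular, for the LRW in any graph with any $r>0$, the choice $w=0$ minimises the asymptotic variance for every score.
\end{theorem}

\begin{proof}
Integrate \eqref{dvar} over $[w,w']\subseteq W$, multiply by $(1-\rho)^2\rho^n$, sum over $n$, and let $\rho\uparrow 1$. The left-hand side tends to $\sigma^2(w')-\sigma^2(w)$.

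The terms $E(\eta_tZ_t^2)$ are bounded uniformly in $t$, $n$ and $w$, because $Z_t$ is so bounded and $E(\eta_t)\leq 1$. They equal $E(\eta Z^2)$ for all but a bounded number of $t$. Their contribution to the integrand thus tends boundedly to $E(\eta Z^2)$.

For the other terms, let $k$ be the greatest length in the support of $g$, and let $\phi_l$ be $\phi$ with the sum restricted to $t\leq l$. Grouping the terms of $S_n$ by their starting times gives
\[
u_n=\sum_{s=0}^{n-1}P^s\phi_{n-s}=n\theta+u-P^nu+\sum_{l=1}^{\min(n,k)}P^{n-l}(\phi_l-\phi).
\]
So $u_n-n\theta$ is bounded uniformly in $n$ and $w\in W$. By irreducibility, $(1-\rho)\sum_n\rho^nP^n\to\Pi$. Hence $\tilde u=(1-\rho)\sum_{n>q}\rho^n(u_n-n\theta)$ tends boundedly to $u$ plus a constant. The sum over $t$ in \eqref{dvar} is a convolution, so that
\[
(1-\rho)^2\sum_n\rho^n\sum_t\cE(u_{t+q},u_{n-t})=\rho^{-q}\,\cE(\tilde u,\tilde u)\rightarrow\cE(u,u).
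\]
By dominated convergence, $\sigma^2(w')-\sigma^2(w)$ is the integral of the right-hand side of \eqref{main}. This integrand is bounded, and continuous in the interior of $W$. It is nonnegative if only retracings are damped.
\end{proof}

If the support of $g$ has no sequence longer than a tuple, then $Z=0$, and \eqref{main} is in essence the calculation of Andrieu and Livingstone (2021) for the chain of tuples. We have borrowed from them and from Tierney (1998) the device of differentiating a discounted variance. What Lemma \ref{lem:diff} adds is that, for longer sequences, the change of distribution and the change of weights combine into the square $Z^2$.

Linear combinations of scores are scores. When only retracings are damped, the asymptotic covariance matrix of any vector of estimated totals is therefore nondecreasing in $w$, in the positive semidefinite order. By the delta method, the same holds for the asymptotic variance of any differentiable function of them. This covers the generalised ratio estimators, and the totals for which the unknown $R$ in $K$ is replaced by its generalised ratio estimator. Applied repeatedly, the theorem also shows that damping retracings of ever larger lag can only lower the variance further, for scores on sequences of distinct nodes.

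The gain can be bounded from below.

\begin{corollary} \label{cor:gain}
Let only retracings be damped, and let $w<w'$ belong to $W$.
\begin{itemize}
\item[(a)] If $g\geq 0$, then $\sigma^2(w')-\sigma^2(w)\geq\sum_Mg(M)^2\{1/\pi_{w'}(M)-1/\pi_w(M)\}$, where the sum is over the support of $g$.
\item[(b)] Consider the LRW with $r=0$ in a connected graph of maximum degree $\Delta\geq 2$. If $g$ vanishes on every sequence that contains a backtrack $(i,h,i)$, then
\[
\sigma^2(w)\leq\frac{\Delta-w'}{\Delta-w}\,\sigma^2(w').
\]
In every such graph with $\Delta\geq 4$, equality holds for some score with positive variance.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The terms of $Z$ are nonnegative, so $Z^2$ is at least the sum of their squares. The values of $\eta$ over the blocks of $M$ add up to $-d\log\pi_w(M)/dw$. Thus $E(\eta Z^2)\geq\frac{d}{dw}\sum_Mg(M)^2/\pi_w(M)$, and it remains to integrate \eqref{main}.

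(b) Let the block be $(X_{-1},X_0,X_1)$, and put $D=u(X_0,X_1)-u(X_0,X_{-1})$, so that $\cE(u,u)=E(\eta D^2)$. If $X_1=X_{-1}$ then $Z=D=0$. Otherwise $\eta=1/(d_{X_0}-w)$ by \eqref{LRW}. Reversal preserves $Z$ and changes the sign of $D$, so $E(ZD)=0$. Hence
\[
(\Delta-w)\frac{d\sigma^2}{dw}\geq E(Z^2+D^2)=E\{(Z+D)^2\}.
\]
We bound the last expression by the usual martingale decomposition. Let $E_s$ be the expectation given the walk up to time $s$. Let $Q_t=\sum_{l\geq t}f_w(X_t,\ldots,X_l)$, so that $E_{t+1}Q_t=\phi(\bs{x}_t)$. From $u-Pu=\phi-\theta$ we get
\[
Q_t-\theta=\sum_{s\geq t+2}(E_s-E_{s-1})Q_t+(E_{t+2}-E_{t+1})u(\bs{x}_{t+1})+u(\bs{x}_t)-u(\bs{x}_{t+1}),
\]
where only a bounded number of terms are nonzero. Summing over $t$ shows that $S_n-n\theta$ differs by a bounded amount from a martingale with stationary increments. The increment at time 1 is
\[
(E_1-E_0)\Big\{\sum_{t\leq-1}Q_t+u(X_0,X_1)\Big\}=(E_1-E_0)(Z+D),
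\]
because $E_1-E_0$, applied termwise, annihilates whatever is determined by time 0. As $E_1-E_0$ is an orthogonal projection, $\sigma^2\leq E\{(Z+D)^2\}$. Thus $(\Delta-w)\sigma^2(w)$ is nondecreasing.

For equality, let $1,2,3,4$ be neighbours of a node $h$ of degree $\Delta$. Let $g=1$ on $(1,h,3)$ and $(2,h,4)$, and $g=-1$ on $(1,h,4)$ and $(2,h,3)$, and likewise on their reversals. Since $\sum_jg(i,h,j)=0$ for every $i$, the terms of $S_n$ are martingale differences. So $\sigma^2(w)=\sum_Mg(M)^2/\pi_w(M)=16R\Delta(\Delta-1)/(\Delta-w)$.
\end{proof}

The ordering extends to the capture-recapture estimator of $R$ in Zhang (2021). Let $n_h$ and $n_h'$ be the numbers of visits to $h$ in $n$ successive states of two independent LRWs with $r>0$. The estimator is $\hat R=(n^2/J-rN)/2$, where $J=\sum_hn_hn_h'/(d_h+r)$. Let $\zeta_n$ be the vector with entries $(n_h-n\pi_h)/\sqrt{n\pi_h}$, with asymptotic covariance matrix $\Sigma_w$, and define $\zeta_n'$ likewise. Then $KJ/n^2=1+\zeta_n^\top\zeta_n'/n$ exactly. It follows that $n(\hat R-R)$ converges in distribution to $-K\zeta^\top\zeta'/2$, where $\zeta$ and $\zeta'$ are independent centred normal vectors with covariance $\Sigma_w$. The limit has variance $K^2\mathrm{tr}(\Sigma_w^2)/4$. This is nondecreasing in $w$, since $\mathrm{tr}\{(\Sigma_{w'}-\Sigma_w)(\Sigma_{w'}+\Sigma_w)\}\geq 0$ for $w<w'$.

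\subsection{Tail probability and traverse}

The next comparison involves no limit, and does not require irreducibility.

\begin{theorem} \label{thm:exp}
Let only retracings be damped. For any score and any $\rho>0$, the possibly infinite sum
\[
H(w)=\sum_{n\geq 1}\rho^nE(e^{S_n})
\]
is nondecreasing in $w\in[0,1]$. The limit $\Lambda_w(g)=\lim_nn^{-1}\log E(e^{S_n})$ exists, and it is nondecreasing in $w$ as well.
\end{theorem}

\begin{proof}
Write $\psi_n(w)=E(e^{S_n})$, which is continuous on $[0,1]$. Clearly $v_n\leq\psi_n/\pi_{\min}$, where $\pi_{\min}$ is the least positive value of $\pi$. The same factor bounds the expectation of $\exp S(X_{n+1},\ldots,X_{n+l})$ given $X_1,\ldots,X_n$, relative to $\psi_l$, as is seen by conditioning further on $\bs{x}_{n+1}$. Also, $S_{n+l}-S_n-S(X_{n+1},\ldots,X_{n+l})$ is uniformly bounded. So there is a constant $C$, free of $n$, $l$ and $w$, such that
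\begin{equation} \label{submult}
\psi_{n+l}\leq C\psi_n\psi_l \qquad\text{and}\qquad v_n\leq C\psi_n .
\end{equation}

Let $O=\{w:H(w)<\infty\}$. If $w_0\in O$, then $C\rho^l\psi_l(w)<1/2$ for some $l$ at $w=w_0$, and hence in a neighbourhood of $w_0$. By \eqref{submult}, $\rho^n\psi_n$ and $\rho^nv_n$ decay geometrically, uniformly in that neighbourhood. So $O$ is open in $[0,1]$, and $\tilde v=\sum_{n>q}\rho^nv_n$ converges locally uniformly on $O$. For $[w,w']\subseteq O$, integrating and summing \eqref{dexp} gives
\[
H(w')-H(w)\geq\frac{\rho^{-q}}{2}\int_w^{w'}\cE^*(\tilde v,\tilde v)\geq 0.
\]

Now let $w'\in O$ and $w^*=\inf\{w:[w,w']\subseteq O\}$. By Fatou's lemma, $H(w^*)\leq H(w')$, so $w^*\in O$. As $O$ is open, $w^*=0$. This proves the first claim. The limit $\Lambda_w(g)$ exists because $\log(C\psi_n)$ is subadditive. It is nondecreasing because $e^{-\Lambda_w(g)}$ is the radius of convergence of $H(w)$ as a series in $\rho$.
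\end{proof}

The theorem has three consequences, for $w<w'$.

First, the averages of a function along a finite irreducible Markov chain satisfy a large deviation principle, whose rate function is the Legendre transform of the limiting log moment generating function (Dembo and Zeitouni, 1998, Section 3.1). For $S_n/n$ this is $I_w(x)=\sup_s\{sx-\Lambda_w(sg)\}$. Thus $I_w(x)\geq I_{w'}(x)$ for every $x$.

Second, exponential bounds transfer at every fixed sample size. Suppose $\psi_l(w')\leq Ce^{l\lambda}$ for all $l$. Taking $\rho=e^{-\lambda}n/(n+1)$ in $\rho^n\psi_n(w)\leq H(w')$ gives
\[
\psi_n(w)\leq en\,Ce^{n\lambda}.
\]
A Chernoff bound derived in this way for the Markovian walk thus holds for the lagged walk, up to the factor $en$.

Third, let the walk stop after an independent, geometrically distributed number of states. Let $F$ be a finite set of sequences allowed by (ii) and closed under reversal. Take $\rho<1$ and $g=-s\,\mathbb{I}_F$, and let $s\to\infty$. We find that the probability of completing no sequence in $F$ is nondecreasing in $w$. So lowering $w$ cannot reduce the chance of observing any given motif from its set $F_\kappa$, or that of visiting any given node. In particular, it cannot reduce the expected \emph{traverse}, which is the fraction of nodes visited.

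\subsection{Other revisits}

If $m\neq\bar m$, the two differences in \eqref{form} refer to different tuples. We show that they can always be given opposite signs.

\begin{theorem} \label{thm:other}
Let $N\geq 3$ and $q\geq 2$. Let the reference walk be an LRW with $r>0$ and any fixed backtracking parameter. Consider any nonzero damping of lag $q$ under which no retracing is damped. Then there is a score such that $\sigma^2(w)>\sigma^2(1)$ for all $w<1$ sufficiently close to 1.

If $N\geq q+3$, and $\delta_m(i_0,j_0)>0$ for some sequence $(i_0,m,j_0)$ of distinct nodes, the score can be supported on sequences of distinct nodes.
\end{theorem}

\begin{proof}
For $b\in U^q$, let $b^-$ be $b$ without its last node, and $b^+$ be $b$ without its first node. Write $M\sim M'$ if $M'\in\{M,\bar M\}$. Choose $m$, $i_0$ and $j_0$ with $\delta_m(i_0,j_0)>0$, so that $m\neq\bar m$. We need two facts.

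I. \emph{If $b^-\sim b^+$, then $b=\bar b$.} Indeed, $b$ is constant if $b^-=b^+$, and $b_l=b_{q+1-l}$ for all $l$ if $b^-$ is the reverse of $b^+$. In particular, $m^-\not\sim m^+$.

II. \emph{If $b^-\sim m^-$ and $b^+\sim m^+$, then $b=m$.} If $b^-=m^-$, then $b_q=m_q$, because $b^+$ and $m^+$ contain the same nodes with the same multiplicities. The case $b^+=m^+$ is similar. Otherwise $b^-\neq m^-$, and $b^-$ and $b^+$ are the reverses of $m^-$ and $m^+$. Then $m_{q-l}=b_l=m_{q+2-l}$ for $2\leq l\leq q-1$, so $m$ has period two. Whichever of $m$ and $m^-$ has odd length then equals its own reverse. This contradicts either $m\neq\bar m$ or $b^-\neq m^-$.

Let $e_h$ denote the unit vector of node $h$, let $\alpha=e_{i_0}-e_{j_0}$, and choose a node $z\notin\{m_1,m_q\}$. For $h\neq z$, put
\[
\Gamma^h=\alpha\beta^\top+\beta\alpha^\top-\alpha_h\beta\beta^\top \qquad\text{where}\qquad \beta=e_h-e_z .
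\]
This matrix is symmetric, its rows sum to zero, and its column $h$ equals $\alpha$. Define $g$ on tuples by
\[
g(i,M,j)=\Gamma^{m_q}_{ij} \quad\text{if } M\sim m^-, \qquad g(i,M,j)=-\Gamma^{m_1}_{ij} \quad\text{if } M\sim m^+,
\]
and let $g=0$ on all other sequences. By I, this is well defined. It is a score with $\theta=0$ and $Z=0$, and
\begin{equation} \label{signs}
g(\bar m,i)=g(i,m)=\alpha_i \qquad\text{and}\qquad g(m,i)=-\alpha_i .
\end{equation}

At $w=1$ the walk has lag 1. As $q\geq 2$, the probability of moving from $(i,b)$ to $j$ is then proportional to $\pi(b,j)$. Since $\phi=g/\pi$ and $\sum_jg(b,j)=0$, we have $P\phi=0$, and so $u=g/\pi$.

A centre $b$ can contribute to $\cE(u,u)$ only if $b\neq\bar b$, and each of $b^-$ and $b^+$ is equivalent to $m^-$ or $m^+$. By I and II, this leaves $b=m$ and $b=\bar m$, which contribute equally. By \eqref{signs}, both $u(\bar m,\cdot)$ and $-u(m,\cdot)$ are positive at $i_0$, negative at $j_0$ and zero elsewhere. Every term of \eqref{form} is thus at most zero, and the one for $(i_0,j_0)$ is negative. So $\cE(u,u)<0$ at $w=1$, and by continuity near $w=1$. The first claim follows from \eqref{main}.

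For the second claim, choose $z$ outside $(i_0,m,j_0)$. For $h\in\{m_1,m_q\}$ we then have $\alpha_h=0$, so $\Gamma^h_{ij}\neq 0$ only if one of $i,j$ is in $\{i_0,j_0\}$ and the other in $\{h,z\}$. Every sequence in the support of $g$ thus consists of distinct nodes.
\end{proof}

Theorems \ref{thm:var} and \ref{thm:other} answer the question in the Introduction. Starting from an LRW with $r>0$ and $N\geq 3$, let revisits be damped at one centre $m$ and its reverse. Then $\sigma^2(w)$ is nondecreasing for every score if and only if $m=\bar m$.

\section{Illustration} \label{illustration}

All the results below are exact, and $r=0$ throughout. In the first two illustrations the reference walk is the LRW with backtracking parameter 0. The parameter $w>0$ refers to a further damping \eqref{default} of larger lag.

\subsection{Retracing at a leaf}

Let $G$ be a cycle of $B\geq 3$ nodes, with a leaf $l_h$ attached to each cycle node $h$. The reference walk must turn back at a leaf, and it then forgets its direction along the cycle. Take $q=3$ and $m=(h,l_h,h)$, and apply \eqref{default} to the two cycle neighbours of $h$ only, with $n_m=2$. On reaching a node along the cycle, the walk now reverses its direction with probability $p=w/4$.

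Consider edge values $y_{h,h+1}=\Phi_{h+1}-\Phi_h$ on the cycle, where $\sum_h\Phi_h=0$, and value 0 on the other edges. Any values on the cycle that sum to zero are of this form. With equal incidence weights, $f_w=2By$. Let $h_1,h_2,\ldots$ be the successive positions on the cycle, and let $s_t=\pm1$ be the direction from $h_t$ to $h_{t+1}$. Summation by parts gives
\[
S_n=-2B\sum_t\Phi_{h_t}(s_t-s_{t-1})+O(1).
\]
The sum $\sum_t\Phi_{h_t}(s_t+s_{t-1})$ is bounded, because opposite crossings of an edge cancel and a full round contributes zero. Therefore
\[
S_n=-\frac{2B}{1-p}\sum_t\Phi_{h_t}\{s_t-(1-2p)s_{t-1}\}+O(1).
\]
The terms in braces are martingale differences with conditional variance $4p(1-p)$. Each cycle node is reached along the cycle at the rate $1/(2B)$ per step. Hence $\sigma^2(w)=8Bw\sum_h\Phi_h^2/(4-w)$, which tends to zero with $w$. A larger lag can thus improve on the best LRW by an arbitrarily large factor.

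\subsection{Closing a triangle}

Let $G$ be the complete graph of 4 nodes. Take $q=2$, and apply \eqref{default} to every $m$ that is an edge. The walk closes a triangle with probability $p=w/2$ at each step. Colour the edges by the three perfect matchings, and let $\theta=2$ be the number of edges of one colour.

Successive edges have different colours, and an edge has the colour of the one two steps earlier unless it closes a triangle. The autocorrelations of the colour indicator therefore satisfy $\gamma_0=1$, $\gamma_1=-1/2$ and
\[
\gamma_{t+1}=(1-p)\gamma_{t-1}-p(\gamma_t+\gamma_{t-1}).
\]
Summing over $t$ gives $1+2\sum_{t\geq 1}\gamma_t=(1-p)/(3p)$. Each term of $S_n$ has variance 8, so $\sigma^2(w)=8(2-w)/(3w)$. Avoiding triangles can thus increase the variance without bound, even for a simple count. Table \ref{tab:ratio} collects the results.

\begin{table}[ht]
\centering
\caption{Variance ratio $\sigma^2(w)/\sigma^2(1)$ by the revisit that is damped} \label{tab:ratio}
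\begin{tabular}{l|c|c|ccc} \toprule
Revisit & Lag & Ratio & $w=0.5$ & $w=0.1$ & $w=0.01$ \\ \midrule
Backtrack, least gain if $\Delta=4$ & 1 & $3/(4-w)$ & 0.857 & 0.769 & 0.752 \\
Triangle in complete graph & 2 & $(2-w)/w$ & 3 & 19 & 199 \\
Retracing at a leaf & 3 & $3w/(4-w)$ & 0.429 & 0.077 & 0.008 \\ \bottomrule
\end{tabular}
\end{table}

\subsection{A walk of fixed length}

The ordering does not hold at every fixed $n$. Take the LRW on a cycle of 5 nodes, with node values $f_w=(2,-2,1,1,-2)$ and $n=4$. At $w=1$ the autocovariances at lags $0,\ldots,3$ are $2.8$, $-2.2$, $1.8$ and $-1.45$, so $\Var(S_4)=2.3$. At $w=0$, $-S_4$ is the value of the one node that is missed, so $\Var(S_4)=2.8$. This is why Theorem \ref{thm:var} concerns long walks and Theorem \ref{thm:exp} a sum over $n$.

\section{Some remarks on future research} \label{remark}

The incidence weights are held fixed in our comparisons. If they are proportional to $\pi_{w'}(M)$, which is one of the choices in Zhang (2021), Theorem \ref{thm:var} says that one does at least as well by lowering $w'$ and keeping those weights. It does not compare estimators whose weights are recomputed for each $w$.

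Condition (ii) matters when $r=0$, because some motifs, such as a large induced star, cannot then be observed without backtracking. For them $w=0$ may be infeasible, and the best positive value remains to be determined.

Theorem \ref{thm:other} concerns a slight damping and a score of both signs. For a given motif count, the nonnegative first term of \eqref{main} may well outweigh the second, so that avoiding triangles pays. It would be useful to have a condition for this that can be checked from the sample.

\begin{thebibliography}{99}

\bibitem{AL} Andrieu, C. and Livingstone, S. (2021). Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Annals of Statistics}, 49:1958--1981.

\bibitem{ABSS} Avena, L., Bet, G., Schroeder, L. and Stegehuis, C. (2026). node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681.

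\bibitem{ART} Avrachenkov, K., Ribeiro, B. and Towsley, D. (2010). Improving random walk estimation accuracy with uniform restarts. INRIA Research Report RR-7394.

\bibitem{CLWL} Chen, X., Li, Y., Wang, P. and Lui, J.C.S. (2016). A general framework for estimating graphlet statistics via random walk. \emph{Proceedings of the VLDB Endowment}, 10(3). arXiv:1603.07504.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.

\bibitem{DA} Ding, Q. and Anantharam, V. (2026). True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

\bibitem{DHE} Doshi, V., Hu, J. and Eun, D.Y. (2023). Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. \emph{International Conference on Machine Learning}.

\bibitem{He} Hermon, J. (2019). Reversibility of the non-backtracking random walk. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 55. arXiv:1707.01601.

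\bibitem{HM} Huang, L.-J. and Mao, Y.-H. (2018). Variational principles of hitting times for non-reversible Markov chains. \emph{Journal of Mathematical Analysis and Applications}, 468:959--975.

\bibitem{LXE} Lee, C.-H., Xu, X. and Eun, D.Y. (2012). Beyond random walk and Metropolis-Hastings samplers: why you should not backtrack for unbiased graph sampling. arXiv:1204.4140.

\bibitem{Liu} Liu, J.S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. \emph{Biometrika}, 83:681--682.

\bibitem{Ne} Neal, R.M. (2004). Improving asymptotic variance of MCMC estimators: non-reversible chains are better. arXiv:math/0407281.

\bibitem{Pe} Peskun, P.H. (1973). Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612.

\bibitem{RS} Rey-Bellet, L. and Spiliopoulos, K. (2016). Improving the convergence of reversible samplers. arXiv:1601.08118.

\bibitem{Ti} Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. \emph{Annals of Applied Probability}, 8:1--9.

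\bibitem{Zh} Zhang, L.-C. (2021). Graph sampling by lagged random walk. arXiv:2110.03459.

\end{thebibliography}

\end{document}
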